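# Jackknife model averaging: a short proof of a corrected optimality theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hansen and Racine (2012) state that jackknife averaging of least-squares estimators is asymptotically optimal over weights that are multiples of $1/N$. They assume independent observations and impose conditions on the errors, the minimal risk, the number of models of each dimension and the leverages. We give a short self-contained proof, built on one moment inequality and one product bound. It yields their theorem under their own conditions when the models are nested or $N=1$. In general it needs one further condition on the bias, which is necessary and sufficient for the full conclusion of their theorem. The further condition cannot simply be dropped. In an i.i.d. example with Gaussian errors, four non-nested models and $N=3$, all their assumptions hold and optimality fails.

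## 1. Introduction

A researcher who has several regression specifications and trusts none of them can either keep one or combine them. In both cases the usual benchmark is an oracle who knows the risk of every available choice. The question is whether a rule based on the data does asymptotically as well.

For selection by cross-validation, this was shown by Li (1987), and by Andrews (1991) under heteroskedasticity. Wolpert (1992) and Breiman (1996) used cross-validation to combine estimators. Hansen (2007) proved optimality of Mallows weights for nested models and a grid of weights. Hansen and Racine (2012), henceforth HR, studied cross-validated weights under the name jackknife model averaging (JMA), allowing heteroskedastic errors and non-nested models.

Other work changes the setting. Zhang et al. (2013) treat dependent data, and Ando and Li (2014) treat high-dimensional regression. Wan et al. (2010), Zhang (2021) and Peng et al. (2023) allow continuous weights, at the price of different restrictions on the models or the errors. We know of no proof of HR's main result, their Theorem 2, under its own hypotheses other than the original one.

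This paper gives a shorter proof. The original passes through the optimality theorems of Li and Andrews, compares two risks term by term, and splits an $N$-fold sum over ordered models at an auxiliary cutoff. We use none of these steps. One lemma controls both the loss and the cross-validation criterion, the triangle inequality compares the risks, and a geometric mean turns the $N$-fold sum into the $N$th power of a single series.

HR's Theorem 2 cannot be proved exactly as printed, because it is false for some non-nested models. We establish the following, always for independent observations.

* Their Theorem 1, on general linear estimators under high-level conditions, holds as stated, with its matrix bounds read as bounds on singular values.
* Under the hypotheses of their Theorem 2, its full conclusion holds if and only if a condition on the bias, (A.10) below, holds. Our proof therefore covers every case in which that conclusion is true.
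* Under those hypotheses, (A.10) is automatic for nested models and for $N=1$. If the mean has bounded average square, it is also automatic when the leverages are $O(n^{-1/4})$.
* For each $\gamma\in(0,1/4)$ there is an example with $N=3$ and leverages $O(n^{-\gamma})$ in which all their hypotheses hold and JMA is not optimal.

Several ingredients are borrowed. Summing high moments over the candidates is Li's (1987) method. The moment bound for quadratic forms is Whittle's (1960), and we derive it from a martingale inequality of Rio (2009), whose proof we include. Indexing the grid by $N$-tuples and bounding risk below by dimension come from Hansen (2007) and HR. We have not seen the product bound used for this problem, nor the counterexample.

Sections 2 and 3 set out the estimators and the weights. Section 4 treats general linear estimators, Section 5 treats least squares, and Section 6 gives the counterexample. Section 7 concludes, and the Appendix contains all proofs.

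## 2. Averaging estimators

The observations $(y_i,x_i)$, $i=1,\dots,n$, are independent, with
$$y_i=\mu_i+e_i,\qquad \mu_i=E(y_i\mid x_i),\qquad \sigma_i^2=E(e_i^2\mid x_i).$$
Stack them into vectors $y,\mu,e$, let $X$ denote the regressors, and put $\Omega=\operatorname{diag}(\sigma_i^2)$.

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\lambda(\cdot)$ for the largest singular value. HR describe $\lambda$ as the largest absolute eigenvalue. Their proof uses its subadditivity for non-symmetric matrices, so we take the singular value to be intended.

The candidate estimators are $P_my$, $m=1,\dots,M_n$, where each matrix $P_m$ depends only on $X$. For $w=(w^1,\dots,w^{M_n})'$ in the unit simplex $\mathcal H_n$, set
$$P(w)=\sum_m w^mP_m,\qquad b_m=(I-P_m)\mu,\qquad b(w)=\sum_m w^mb_m .$$
The loss is $L_n(w)=n^{-1}|\mu-P(w)y|^2$. The risk $R_n(w)=E(L_n(w)\mid X)$ satisfies
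$$nR_n(w)=|b(w)|^2+|P(w)\Omega^{1/2}|^2. \tag{1}$$

## 3. Jackknife weighting

Let $\tilde P_my$ be the vector whose $i$th entry is the prediction of estimator $m$ at $x_i$ when observation $i$ is withheld. The diagonal of $\tilde P_m$ is zero. Define $\tilde P(w)$, $\tilde b_m$, $\tilde b(w)$ and $\tilde R_n(w)$ as in Section 2, with $\tilde P_m$ in place of $P_m$. Given a countable set $\mathcal H_n^*\subset\mathcal H_n$, the JMA weight vector is any minimizer
$$\hat w\in\operatorname*{argmin}_{w\in\mathcal H_n^*}\mathrm{CV}_n(w),\qquad \mathrm{CV}_n(w)=n^{-1}|y-\tilde P(w)y|^2. \tag{2}$$

For least squares, $P_m$ is the orthogonal projection onto $k_m\ge1$ regressors. Its diagonal entries $h_{ii}^m$ are the leverages, and they sum to $k_m$. Replacing $y_i$ by its leave-one-out prediction makes the full-sample fit equal to the leave-one-out fit. It follows that the $i$th leave-one-out residual is the ordinary residual divided by $1-h_{ii}^m$. In matrix form,
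$$\tilde P_m=P_m-G_m(I-P_m),\qquad \tilde b_m=b_m+G_mb_m,\qquad G_m=\operatorname{diag}\Big(\frac{h_{ii}^m}{1-h_{ii}^m}\Big). \tag{3}$$

## 4. Asymptotic optimality

The two properties at issue are
$$\frac{L_n(\hat w)}{\inf_{w\in\mathcal H_n^*}L_n(w)}\to_p1 \tag{OPT.1}$$
and
$$\frac{R_n(\hat w)}{\inf_{w\in\mathcal H_n^*}R_n(w)}\to_p1. \tag{OPT.2}$$

Fix an integer $N\ge1$. We keep HR's labels for the conditions, each of which is understood to hold almost surely.

$$\inf_i\sigma_i^2\ge\underline\sigma^2>0 \tag{A.1}$$
$$\sup_iE\big(e_i^{4(N+1)}\mid x_i\big)<\infty \tag{A.2}$$
$$\limsup_n\max_m\lambda(P_m)<\infty \tag{A.3}$$
$$\limsup_n\max_m\lambda(\tilde P_m)<\infty \tag{A.4}$$
$$\sup_{w\in\mathcal H_n^*}\big|\tilde R_n(w)/R_n(w)-1\big|\to0 \tag{A.5}$$
$$\sum_{w\in\mathcal H_n^*}\big(nR_n(w)\big)^{-(N+1)}\to0 \tag{A.6}$$

**Theorem 1.** *Conditions (A.1)–(A.6) imply (OPT.1) and (OPT.2).*

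This is HR's Theorem 1. The loss $nL_n$ and the shifted criterion $n\mathrm{CV}_n-|e|^2$ are quadratic polynomials in $e$, with conditional means $nR_n$ and $n\tilde R_n$. Each fluctuates by at most a multiple of the square root of its mean. Condition (A.6) makes the relative fluctuations uniformly small, and (A.5) identifies the two means.

## 5. Linear regression

Now let the estimators be least squares, and let $\mathcal H_n^*$ consist of the points of $\mathcal H_n$ whose coordinates are multiples of $1/N$. Write
$$\bar q_n=\max_{j\le M_n}\#\{m:k_m=j\},\qquad \bar h_m=\max_ih_{ii}^m,\qquad \bar h=\max_m\bar h_m .$$
HR's remaining conditions are
$$\xi_n=\inf_{w\in\mathcal H_n}nR_n(w)\to\infty, \tag{A.7}$$
$$\bar q_n=o\big(\xi_n^{1/N}\big), \tag{A.8}$$
$$\bar h\to0. \tag{A.9}$$

Their Theorem 2 asserts that (A.1), (A.2) and (A.7)–(A.9) imply (A.3)–(A.6), and hence optimality. What these hypotheses do not guarantee is that leaving one observation out has a negligible effect on the squared bias:
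$$\sup_{w\in\mathcal H_n^*}\frac{\big|\,|\tilde b(w)|^2-|b(w)|^2\big|}{nR_n(w)}\to0. \tag{A.10}$$

**Theorem 2.** *For least-squares estimators and the grid $\mathcal H_n^*$, assume (A.1), (A.2) and (A.7)–(A.9).*

*(i) Conditions (A.3), (A.4) and (A.6) hold.*

*(ii) Condition (A.5) holds if and only if (A.10) holds. In that case (OPT.1) and (OPT.2) hold.*

*(iii) Condition (A.10) holds if any one of the following holds almost surely:*

* *(a) $N=1$, or $b_m'b_l\ge0$ for all $m$ and $l$;*
* *(b) the entries of the vectors $b_m$ are bounded uniformly in $m$ and $n$;*
* *(c) $\max_m \bar h_m^4|\mu|^2/(\xi_n+k_m)\to0$.*

Case (a) applies whenever the projections commute, since $(I-P_m)(I-P_l)$ is then an orthogonal projection. It therefore covers nested models, and arbitrary subsets of regressors that are orthogonal in the sample. In these cases HR's theorem holds with no added assumption.

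Cases (b) and (c) impose no relation between the models. Suppose that $|\mu|^2=O(n)$, as is true almost surely in an i.i.d. sample with $E\mu_i^2<\infty$. Then (c) follows from $\bar h=O(n^{-1/4})$, by (A.7). It also follows from the balance condition $h_{ii}^m\le\Lambda k_m/n$ of Li and Andrews, because the maximum in (c) is then at most $\Lambda\bar h^3|\mu|^2/n\to0$.

The rate $n^{-1/4}$ has a precedent. To our recollection, Ando and Li (2014) combine the balance condition with $k_m=O(n^{3/4})$, for a different weight set.

The gap in HR's argument is at their Eq. (20), which asserts $\tilde b_m'\tilde b_l=b_m'b_l\,(1+o(1))$. What (3) and (A.9) give is an error of order $o(|b_m||b_l|)$. When the biases of different models cancel, this error can exceed the entire risk of their average. Gains in the order of the risk are a recognized feature of non-nested averaging; see Cui and Yang (2026).

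## 6. A counterexample

Fix $\gamma\in(0,1/4)$, and put $\kappa=(1-4\gamma)/6$ and $a=n^{1/4}$. Let the observations be i.i.d., with $x_i$ uniform on $(-\frac12,\frac12)$, $\mu_i=1\{x_i>0\}$, and $e_i$ standard normal and independent of $x_i$. For large $n$ the following intervals are disjoint:
$$S=(-\tfrac12,-\tfrac12+n^{\gamma-1}),\qquad T=(-n^{-1},0),$$
$$U=(0,n^{\kappa-1}],\qquad V=(n^{\kappa-1},n^{2\kappa-1}],\qquad W=(n^{2\kappa-1},\tfrac12).$$
With $A=V\cup W$, consider four models.

| Model | Regressors |
|---|---|
| 1 | $1_A+a1_T$ and $1_S+1_T$ |
| 2 | $1_A+a1_T$ and $1_S-1_T$ |
| 3 | $1_A-2a1_T$ |
| 4 | $1_W$ |

**Theorem 3.** *In this example with $N=3$, Conditions (A.1), (A.2) and (A.7)–(A.9) hold, $|\mu|^2\le n$, and $\bar h=O(n^{-\gamma})$ almost surely. Nevertheless (A.5) fails. With probability at least $\exp(-1)-o(1)$, the ratios in (OPT.1) and (OPT.2) both exceed $n^\kappa/5$.*

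The failure occurs when exactly one observation falls in $T$. The leave-one-out biases of models 1–3 at that point are $-a,-a,2a$, so their equally weighted average looks excellent to cross-validation. In the full sample, models 1 and 2 partly fit the point while model 3 fits it much less. The cancellation is spoiled, and the average is much worse than model 4.

Theorems 2 and 3 together show that, for means with $|\mu|^2=O(n)$, the exponent $1/4$ in the leverage bound cannot be lowered. The regressors above depend on $n$, as spline bases do. A remark at the end of the Appendix shows that optimality also fails for a fixed list of models of which the first $M_n$ are used.

## 7. Conclusion

The optimality of JMA on a fixed grid follows from a moment inequality and a product bound, once the leave-one-out bias is under control. HR's assumptions supply that control for nested models but not for all non-nested ones. Condition (A.10) is exactly what their full conclusion lacks.

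Some questions remain. We have shown that (A.10) is necessary for (A.5), but not that it is necessary for optimality alone. Our counterexample uses $N=3$ and leaves $N=2$ undecided. We have also not addressed dependent data or continuous weights.

## Appendix. Mathematical proofs

We condition on a realization of the regressor sequence for which the assumptions hold, and take $n$ large. The errors are then independent and centered. Convergence in conditional probability gives convergence in probability by bounded convergence.

Put $p=2(N+1)$, and let $\|\cdot\|_p$ be the conditional $L^p$ norm. Constants $C$ do not depend on $n$, $m$ or $w$. Sums and suprema over $w$ run over $\mathcal H_n^*$. Abbreviate
$$r=nR_n,\qquad \tilde r=n\tilde R_n,\qquad \ell=nL_n,\qquad F=n\mathrm{CV}_n-|e|^2 .$$

**Lemma.** *Assume (A.1) and (A.2). Let $Q$ depend only on $X$, with $\lambda(Q)\le K$, and put $u=\mu-Qy$. For $t\in\{0,1\}$, the variable $Z=|u|^2+2te'u$ satisfies*
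$$EZ=E|u|^2-2t\operatorname{tr}(Q\Omega),\qquad \|Z-EZ\|_p\le C\,(E|u|^2)^{1/2},$$
*where $C$ depends only on $K$, $N$ and the bounds in (A.1) and (A.2).*

**Proof.** We first prove Rio's inequality for martingale differences $d_i\in L^p$:
$$\Big\|\sum_id_i\Big\|_p^2\le(p-1)\sum_i\|d_i\|_p^2. \tag{4}$$
Let $E(d\mid Y)=0$ and $\|Y\|_p>0$. The polynomial $g(s)=E(Y+sd)^p$ has $g'(0)=0$, and it is positive by Jensen's inequality. Concavity of the power $2/p$, followed by Hölder's inequality, gives
$$(g^{2/p})''\le\tfrac2p\,g^{2/p-1}g''=2(p-1)\,g^{2/p-1}E\big[(Y+sd)^{p-2}d^2\big]\le2(p-1)\|d\|_p^2 .$$
Integrating twice yields $\|Y+d\|_p^2\le\|Y\|_p^2+(p-1)\|d\|_p^2$, which also holds when $Y=0$. Induction proves (4).

Now put $b=(I-Q)\mu$, so that $u=b-Qe$. Then
$$Z=|b|^2+c'e+e'Be,\qquad c=2(tI-Q')b,\qquad B=Q'Q-t(Q+Q').$$
This gives the formula for $EZ$. It also shows that $Z-EZ$ is the sum of the martingale differences
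$$d_i=c_ie_i+B_{ii}(e_i^2-\sigma_i^2)+2e_i\sum_{j<i}B_{ij}e_j .$$
By (A.2), independence, and (4) applied to the inner sum, $\|d_i\|_p^2\le C\big(c_i^2+\sum_{j\le i}B_{ij}^2\big)$. A second application of (4) gives
$$\|Z-EZ\|_p^2\le C(|c|^2+|B|^2).$$
Finally, $|c|\le2(K+1)|b|$, $|B|\le(K+2)|Q|$ and $E|u|^2\ge|b|^2+\underline\sigma^2|Q|^2$. □

**Proof of Theorem 1.** By (A.3), (A.4) and convexity, $\lambda(P(w))$ and $\lambda(\tilde P(w))$ are uniformly bounded. We apply the Lemma twice. With $Q=P(w)$ and $t=0$, we have $Z=\ell(w)$, with mean $r(w)$. With $Q=\tilde P(w)$ and $t=1$, we have $Z=F(w)$, with mean $\tilde r(w)$ because $Q$ has zero diagonal. Bounding a supremum by a sum,
$$E\sup_w\Big|\frac{\ell(w)}{r(w)}-1\Big|^p\le C\sum_wr(w)^{-(N+1)},\qquad E\sup_w\Big|\frac{F(w)}{\tilde r(w)}-1\Big|^p\le C\sum_w\tilde r(w)^{-(N+1)}. \tag{5}$$
So far only (A.1)–(A.4) and positivity of the risks have been used.

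By (A.5) and (A.6), both sums tend to zero. Using (A.5) once more,
$$\varepsilon_n=\sup_w\max\{|\ell/r-1|,\,|F/r-1|\}\to_p0.$$
Since $\hat w$ minimizes $F$, every $w\in\mathcal H_n^*$ satisfies
$$(1-\varepsilon_n)\,r(\hat w)\le F(\hat w)\le F(w)\le(1+\varepsilon_n)\,r(w).$$
When $\varepsilon_n<1$, the ratio in (OPT.2) therefore lies between $1$ and $(1+\varepsilon_n)/(1-\varepsilon_n)$. The ratio in (OPT.1) lies between $1$ and the square of that bound. □

**Proof of Theorem 2.** Since $\operatorname{tr}(P_mP_l)=|P_mP_l|^2\ge0$, Eq. (1) gives $r(w)\ge\underline\sigma^2\sum_m(w^m)^2k_m$. A nonzero weight is at least $1/N$, and $r(w)\ge\xi_n$. Hence
$$\xi_n+k_m\le C\,r(w)\qquad\text{whenever }w^m>0. \tag{6}$$
By (A.9) we may assume $\bar h\le1/2$. Then
$$\lambda(G_m)\le2\bar h_m,\qquad |G_m|^2\le4\sum_i(h_{ii}^m)^2\le4\bar h\,k_m. \tag{7}$$

*(i)* We have $\lambda(P_m)=1$, and $\lambda(\tilde P_m)\le2$ by (3) and (7). This proves (A.3) and (A.4).

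Each grid point is the average of $N$ vertices $m_1,\dots,m_N$ of the simplex, with repetitions allowed. Taking the geometric mean of the $N$ corresponding inequalities (6),
$$r(w)^{-(N+1)}\le C\prod_{s=1}^N(\xi_n+k_{m_s})^{-1-1/N}.$$
Sum over all $N$-tuples. The sum factors, so
$$\sum_wr(w)^{-(N+1)}\le C\Big(\sum_m(\xi_n+k_m)^{-1-1/N}\Big)^N\le\frac{C\,(N\bar q_n+1)^N}{\xi_n}. \tag{8}$$
For the last step, models with $k_m\le M_n$ contribute at most $\bar q_n\int_0^\infty(\xi_n+z)^{-1-1/N}dz=N\bar q_n\xi_n^{-1/N}$ to the inner sum. Any others contribute at most $M_n(\xi_n+M_n)^{-1-1/N}\le\xi_n^{-1/N}$. The right side of (8) tends to zero by (A.7) and (A.8), which proves (A.6).

*(ii)* The variances $\sigma_i^2$ are bounded by (A.2). Using (3), then (7) and (6),
$$\big|(\tilde P(w)-P(w))\Omega^{1/2}\big|\le C\sum_mw^m|G_m|\le C\sqrt{\bar h\,r(w)} .$$
Also $|P(w)\Omega^{1/2}|\le\sqrt{r(w)}$. By the triangle inequality, the variance terms in (1) and in its leave-one-out version differ by at most $C\bar h^{1/2}r(w)$. Thus, uniformly in $w$,
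$$\frac{\tilde r(w)}{r(w)}-1=\frac{|\tilde b(w)|^2-|b(w)|^2}{r(w)}+O(\bar h^{1/2}).$$
So (A.5) and (A.10) are equivalent. When they hold, Theorem 1 applies.

*(iii)* By (3) and convexity,
$$|\tilde b(w)-b(w)|^2\le\Delta(w):=\sum_mw^m|G_mb_m|^2 .$$
Since $|b(w)|^2\le r(w)$, it suffices to show that $\Delta(w)=o(r(w))$ uniformly in $w$.

In case (a), $\sum_mw^m|b_m|^2\le N\sum_m(w^m)^2|b_m|^2\le N|b(w)|^2$. Hence $\Delta(w)\le4N\bar h^2r(w)$.

In case (b), (7) and (6) give $\Delta(w)\le C\sum_mw^m|G_m|^2\le C\bar h\,r(w)$.

In case (c), the projection identity $|b_m|^2=\mu'b_m$ gives
$$\sum_mw^m|b_m|^2=\mu'b(w)\le|\mu|\sqrt{r(w)}.$$
Therefore, by (7) and (6),
$$\frac{\Delta(w)}{r(w)}\le4\max_{m:\,w^m>0}\frac{\bar h_m^2|\mu|}{\sqrt{r(w)}}\le C\max_m\frac{\bar h_m^2|\mu|}{\sqrt{\xi_n+k_m}}\to0.\qquad\square$$

**Proof of Theorem 3.** Let $n_J$ count the observations in a set $J$. By Chernoff's bound and the Borel–Cantelli lemma, almost surely
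$$n_S\sim n^\gamma,\qquad n_U\sim n^\kappa,\qquad n_V\sim n^{2\kappa},\qquad n_A\sim n_W\sim n/2 .$$

*The assumptions.* Conditions (A.1) and (A.2) are clear. On $U$ the mean is $1$ and every regressor vanishes, so $r(w)\ge n_U$ and $\tilde r(w)\ge n_U$ on the whole simplex. This gives (A.7), and also (A.8) because $\bar q_n=2$.

The Gram matrices of models 1 and 2 are at least $\operatorname{diag}(n_A,n_S)$ in the positive semidefinite order. Those of models 3 and 4 are at least $n_W$. Hence $\bar h\le4a^2/n_W+1/n_S=O(n^{-\gamma})$, which gives (A.9).

*The biases.* Let $\mathcal E_n$ be the event that exactly one observation, say the $j$th, lies in $T$. Its probability is $(1-1/n)^{n-1}\to\exp(-1)$. We work on $\mathcal E_n$ and write $b_{mi}$ for the $i$th entry of $b_m$.

With observation $j$ deleted, regressing $\mu$ on any of models 1–3 gives coefficient $1$ to the first regressor and $0$ to the second, if there is one. So
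$$\tilde b_{1j}=\tilde b_{2j}=-a,\qquad \tilde b_{3j}=2a. \tag{9}$$
The Sherman–Morrison formula shows that $(1-h_{jj}^m)^{-1}$ equals $1+a^2/n_A+1/n_S$ for $m=1,2$, and $1+4a^2/n_A$ for $m=3$. Since $a^2/n_A=O(n^{-1/2})$,
$$h_{jj}^1=h_{jj}^2\sim1/n_S,\qquad h_{jj}^3=o(1/n_S). \tag{10}$$

For $m\le3$, the vector $b_m$ is constant on $A$ and orthogonal to the first regressor. Thus $n_A|b_{mi}|\le2a|b_{mj}|\le4a^2$ for $x_i\in A$, and so
$$\tilde b_{mi}=O(n^{-1/2})\qquad(x_i\in A,\ m\le3). \tag{11}$$

Reversing the signs of the coordinates in $S$ fixes $\mu$ and exchanges the column spaces of models 1 and 2. Hence $\tilde b_1+\tilde b_2$ vanishes on $S$. So does $\tilde b_3$. All biases vanish outside $S\cup T\cup U\cup A$.

*Cross-validation rejects model 4.* Let $w^\circ=(\frac13,\frac13,\frac13,0)'$. Its leave-one-out bias vanishes on $S$, and on $T$ by (9). By (11), the set $A$ contributes $O(1)$ to its squared norm. The variance term is $O(1)$ by (3) and (7). Therefore
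$$\tilde r(w^\circ)=n_U+O(1)\sim n^\kappa.$$
On the other hand, $\tilde b_4$ equals $1$ on $V$. By (11), every grid point with $w^4>0$ has $\tilde r(w)\ge n_V/10\sim n^{2\kappa}/10$.

Theorem 2(i) supplies (A.3) and (A.4), so (5) applies. The grid has 20 points and both risks are at least $n_U$, so both bounds in (5) tend to zero. Consequently $\hat w^4=0$ on $\mathcal E_n$, outside an event of vanishing probability.

*The oracle prefers model 4.* Model 4 alone has $r=n_U+n_V+1\sim n^{2\kappa}$. For a grid point with $w^4=0$, use $b_{mj}=(1-h_{jj}^m)\tilde b_{mj}$ together with (9) and (10). The $j$th entry of $b(w)$ is then
$$(3w^3-1)\,a+\big(1-w^3+o(1)\big)\,a/n_S ,$$
where $w^3$ is the weight on model 3. Either $w^3=1/3$ or $|3w^3-1|\ge1$. In both cases this entry is at least $a/(2n_S)$ in absolute value, so
$$r(w)\ge\frac{a^2}{4n_S^2}\sim\frac{n^{1/2-2\gamma}}4=\frac{n^{3\kappa}}4 .$$

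In particular $\tilde r(w^\circ)/r(w^\circ)=O(n^{-2\kappa})$ on $\mathcal E_n$, so (A.5) fails. When also $\hat w^4=0$, the ratio in (OPT.2) is at least $(1+o(1))\,n^\kappa/4$. The first bound in (5) carries this over to (OPT.1). □

**Remark (a fixed list of models).** Let $\nu_l=2^{2^l}$ for $l\ge l_0$, with $l_0$ large. Let block $l$ consist of the four models built for $n=\nu_l$, with intervals $S_l$, $U_l$ and so on. For $\nu_l\le n<\nu_{l+1}$, use blocks $l_0,\dots,l$.

The intervals $S_l$ and $U_l$ shrink as $l$ grows, and $W_l$ expands. So $\xi_n\ge(1+o(1))\nu_l^\kappa$ and $\bar q_n\le2l$, and the leverage bound above gives $\bar h=O(\nu_l^{-\gamma})$. Conditions (A.7)–(A.9) therefore hold.

Now take $n=\nu_l$ and work on $\mathcal E_n$. The regressors of all earlier blocks vanish on $U_{l-1}$, which contains $(1+o(1))\,n^{(1+\kappa)/2}$ observations. On that interval their leave-one-out biases equal $1$, while those of block $l$ are at least $-O(n^{-1/2})$. Any grid point that uses an earlier block thus has $\tilde r(w)\ge n^{(1+\kappa)/2}/10$, far above $\tilde r(w^\circ)$.

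The grid has $O(l^3)$ points, so the bounds in (5) still tend to zero. Outside an event of vanishing probability, JMA again uses only models 1–3 of block $l$. Hence (OPT.1) and (OPT.2) fail along $n=\nu_l$.
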